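\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\gap}{{\rm gap}}
\newcommand{\hit}{{\rm hit}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\DF}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}

\begin{document}

\title[Two-sided error bounds of MCMC]{Two-sided error bounds of MCMC
for functions with unbounded stationary variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the worst case absolute mean error of Markov chain Monte Carlo
(MCMC) on the unit ball of $L_p$, $p\in(1,2]$. For every Markov chain it is at
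most an absolute constant times the sum of the bias and a term built from
hitting times. No spectral gap is needed. For every reversible chain with an
atomless stationary distribution the bound is sharp up to an absolute constant,
for each sample size, burn-in and initial distribution. We deduce a necessary and
sufficient condition for the optimal order $n^{1/p-1}$, and the exact order for
the random walk Metropolis algorithm with a heavy-tailed target.
\end{abstract}

\maketitle

\section{Introduction}

Let $\pi$ be a Borel probability measure on a metric space $G$. The task is to
approximate
\[
 \pi(f)=\int_G f(x)\,{\rm d}\pi(x)
\]
when all we know is that $\norm{f}_p=\pi(\abs f^p)^{1/p}$ is finite for some
$p\in(1,2]$. Singular integrands and moments of heavy-tailed distributions lead
to $p<2$, where the variance of $f$ may be infinite.

Let $(X_j)_{j\in\N}$ be a Markov chain with transition kernel $K$, stationary
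distribution $\pi$ and $X_1\sim\nu$. The MCMC estimator with burn-in $n_0$ and
its worst case absolute mean error are
\[
 S_{n,n_0}(f)=\frac1n\sum_{j=1}^nf(X_{j+n_0}),\qquad
 e_\nu(n,n_0)=\sup_{\norm f_p\le1}\E\abs{S_{n,n_0}(f)-\pi(f)}.
\]
For $\nu=\pi$ we write $e_\pi(n)$.

Rudolf and Schweizer \cite{RS15} obtained the optimal order $n^{1/p-1}$ for
reversible uniformly ergodic chains. For chains whose Markov operator $P$ has a
spectral gap they obtained the order $n^{(1+\delta)/p-1}$ with $\delta>0$.
Hofstadler \cite{Ho25} removed $\delta$, assuming only that $I-P$ has a bounded
inverse on the centered $L_2$-functions. If $\tau$ is the norm of this inverse,
his bound is of order $(\tau^2/n)^{1-1/p}$. Chatterjee \cite{Ch23} and Xu
\cite{Xu26} showed that $\tau$ is the time scale on which the worst case mean
square error becomes small.

For $p<2$ these results give sufficient conditions and upper bounds. They do not
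tell how large the error of a given chain is. They also exclude chains with
$\tau=\infty$, which is typical for local algorithms with heavy-tailed targets,
see \cite{ALPW23,JR07}. Our results have the following features:
\begin{itemize}
\item The upper bound holds for every Markov chain and every initial
distribution. The initial distribution and the burn-in enter only through the bias.
\item For reversible chains and atomless $\pi$ there is a matching lower bound for
every single choice of $K$, $\nu$, $n$, $n_0$ and $p$. The constants are absolute
and no logarithm is lost. For general chains a lower bound holds for a running
maximum of the stationary error.
\item Hofstadler's condition turns out to be necessary for the optimal order,
and for every chain the best constant is comparable to $\tau^{1-1/p}$.
\end{itemize}

The proofs in \cite{Ho25,RS15} interpolate between $L_1$ and a mean square
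error bound. We solve a resolvent equation instead, as in \cite{KV86}, and cut
its solution at a quantile. The upper part is small in $L_1$. The lower part is
estimated through the hitting times of its level sets. This step is modeled on
Maz'ya's capacitary inequality \cite{Ma11}; see \cite{SS19} for reversible chains
and \cite{BCR05} for weak Poincar\'e inequalities. Our version uses optional
stopping and needs no reversibility. The closest result on hitting times that we
know is due to Hermon \cite{He23}. He characterizes the relaxation time of a
finite chain by stationary hitting times of large sets, and also treats
non-reversible chains.

\section{Main results}

Throughout, $p\in(1,2]$ and $q=p/(p-1)$, so that $1/q=1-1/p$. All sets and
functions are measurable. Let $Pf(x)=\int_Gf(y)K(x,{\rm d}y)$, and let $\nu P^j$
be the distribution of $X_{j+1}$. The proofs are given in Section~\ref{sec:proofs}.

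Two quantities describe the error. For $A\subseteq G$ and $m\in\N$ put
\begin{align*}
 \hit(A)&=\sup\{j\in\N_0\colon \Pb_\pi(X_1,\dots,X_j\notin A)\ge1/4\},\\
 a_m&=\sup\{\pi(A)\colon \hit(A)\ge m\}.
\end{align*}
Thus $a_m$ is the largest measure of a set that $m$ stationary samples miss with
probability at least $1/4$. The first quantity is
\begin{equation}\label{eq:H}
 H(n)=\max_{1\le m\le n}\sqrt{\frac mn}\;a_m^{1/q}
 =\sup_A\ \pi(A)^{1/q}\sqrt{\frac{\min\{\hit(A),n\}}n}.
\end{equation}
The second is
\[
 B(n,n_0)=\norm{\frac{d\bar\nu}{d\pi}-1}_q,\qquad
 \bar\nu=\frac1n\sum_{j=0}^{n-1}\nu P^{n_0+j},
\]
with $B(n,n_0)=\infty$ if the density does not exist. By duality, $B(n,n_0)$ is
the largest bias of $S_{n,n_0}(f)$ over $\norm f_p\le1$.

\begin{theorem}\label{thm:upper}
Let $K$ be any transition kernel with stationary distribution $\pi$ and let $\nu$
be any initial distribution. Then, for all $n\in\N$ and $n_0\in\N_0$,
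\[
 e_\nu(n,n_0)\le120\,\bigl(H(n)+B(n,n_0)\bigr).
\]
\end{theorem}

The first term has a simple meaning. The function $\pi(A)^{-1/p}\one_A$ has norm
one and integral $\pi(A)^{1/q}$. A run of length $n$ makes about $n/\hit(A)$
separate trips to $A$, which suggests a relative error of $\sqrt{\hit(A)/n}$. The
theorem says that no function in the unit ball does substantially worse. The next
result shows that both terms are needed.

\begin{theorem}\label{thm:lower}
Let $K$, $\nu$, $n$ and $n_0$ be as in Theorem~\ref{thm:upper}.
\begin{enumerate}
\item[(i)] We have $e_\nu(n,n_0)\ge B(n,n_0)$ and $e_\pi(n)\ge a_n^{1/q}/2$. Moreover,
\[
 \tfrac12H(n)\le\max_{1\le m\le n}\sqrt{m/n}\;e_\pi(m)\le120\,H(n).
\]
\item[(ii)] If $K$ is reversible and $\pi$ has no atoms, then
\[
 e_\nu(n,n_0)\ge10^{-9}\,\bigl(H(n)+B(n,n_0)\bigr).
\]
\end{enumerate}
\end{theorem}

We have not tried to optimize the constants. By (i), for any chain and any
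$\beta\in(0,1/2]$, we have $e_\pi(n)=O(n^{-\beta})$ if and only if
$a_n=O(n^{-\beta q})$. In the setting of (ii) the error is comparable to
$e_\pi(n)+B(n,n_0)$. So no initial distribution beats the stationary one by more
than an absolute factor, and a burn-in is long enough exactly when the bias has
dropped to the order of $H(n)$.

Neither assumption in (ii) can be omitted. The deterministic flip on two points
has error zero for even $n$. The cyclic shift on $n$ points, combined with an
i.i.d.\ uniform second coordinate, is stratified sampling. Its error after $n$
steps is $O(n^{-1/q})$, while $H(n)$ is of order one.

We turn to the optimal order. Let $\tau\in[0,\infty]$ be the least constant with
$\norm{u-\pi(u)}_2\le\tau\norm{(I-P)u}_2$ for all $u\in L_2$, and $\tau=\infty$ if
there is none. With $\gap(P)=1-\norm{P-\pi}_{L_2\to L_2}$ we have
$\tau\le1/\gap(P)$.

\begin{coro}\label{cor:gap}
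For every Markov chain with stationary distribution $\pi$,
\begin{equation}\label{eq:tau}
 \tfrac1{12}\,\tau^{1-1/p}\le\sup_{n\in\N}\,n^{1-1/p}e_\pi(n)\le2\,\tau^{1-1/p}.
\end{equation}
If $\gap(P)>0$ and
$n_0\ge\frac{q}{2\,\gap(P)}\log\norm{\frac{d\nu}{d\pi}-1}_\infty$, then
$e_\nu(n,n_0)$, $H(n)$ and $B(n,n_0)$ are all at most $4\,(n\cdot\gap(P))^{1/p-1}$.
\end{coro}

The upper bounds here only combine the variance bound of \cite{Ch23} with the
arguments of \cite{Ho25,RS15}. They show that Theorem~\ref{thm:upper} contains
\cite[Theorem~2]{RS15} with $\delta=0$ in the rate, up to an absolute factor. The
new part is the lower bound in \eqref{eq:tau}. It shows that the optimal order
holds for one $p\in(1,2]$ if and only if it holds for all of them, and if and only
if $\tau<\infty$.

Two examples show what is gained over bounds in terms of $\tau$. We write $\asymp$
for equality up to positive constant factors.

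\begin{coro}\label{cor:ex}
{\rm(a)} Let $\pi$ be atomless, let $G_1,G_2$ be a partition of $G$ with
$\pi(G_i)=1/2$, and let $\gamma\in(0,1]$. Put
$K(x,\cdot)=(1-\gamma)\pi(\cdot\mid G_i)+\gamma\pi$ for $x\in G_i$. Then, with
absolute constants,
\[
 e_\pi(n)\asymp\min\{1,(n\gamma)^{-1/2}\}+n^{1/p-1}.
\]
{\rm(b)} Let $\alpha>0$ and let $\pi$ have a density
$\asymp(1+\abs x^2)^{-(d+\alpha)/2}$ on $\R^d$. Let $K$ be the Metropolis kernel
whose proposal is uniform on the unit ball around the current state. Then, with
constants depending only on $\pi$,
\[
 e_\pi(n)\asymp n^{-\frac{\alpha}{\alpha+2}\left(1-\frac1p\right)}.
\]
\end{coro}

In (a) we have $\gap(P)=\gamma$. For fixed $p$, a small error $\varepsilon$
requires a sample size of order $\gamma^{-1}\varepsilon^{-2}+\varepsilon^{-q}$,
whereas the bound through the gap asks for $\gamma^{-1}\varepsilon^{-q}$. In (b)
we have $\tau=\infty$, so the bounds of \cite{Ho25,RS15} do not apply.

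\section{Auxiliary results and proofs}\label{sec:proofs}

The operator $P$ preserves positivity and $\pi$-integrals, and it is a contraction
on every $L_r=L_r(\pi)$. We write $\langle\cdot,\cdot\rangle$ for the inner product
of $L_2$ and
\[
 \DF(u)=\langle u,(I-P)u\rangle=\tfrac12\,\E_\pi\bigl(u(X_2)-u(X_1)\bigr)^2 .
\]
By convexity of $t\mapsto(t-s)_+$, every $w\in L_1$ and $s\in\R$ satisfy
\begin{equation}\label{eq:kato}
 (I-P)(w-s)_+\le\one_{\{w>s\}}(I-P)w .
\end{equation}

In the proofs of the two theorems we replace $\nu$ by $\nu P^{n_0}$. So $n_0=0$,
and we write $S_n=S_{n,0}$ and $B=B(n,0)$. Jensen's inequality gives
$e_\nu(n,0)\ge B$, hence we may assume $B<\infty$. Then $\nu\le n\bar\nu$ has a
density in $L_q$, and so has every $\nu P^j$. Relations that hold $\pi$-almost
everywhere therefore hold almost surely along the chain.

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $H$ be any positive number with $H\ge H(n)$, and define
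\[
 \Lambda=I+n(I-P),\qquad
 R=\Lambda^{-1}=\frac1{n+1}\sum_{j\ge0}\Bigl(\frac n{n+1}\Bigr)^jP^j .
\]
We show the following one-sided estimate. If $w\in L_p$ satisfies
$\pi(w>0)\le1/2$, and $v=w_+$, $g=(\Lambda w)_+\one_{\{w>0\}}$, then
\begin{equation}\label{eq:onesided}
 \E\abs{S_n(\Lambda v)-\pi(\Lambda v)}\le49\,(H+B)\norm g_p .
\end{equation}

This implies the theorem. Let $\norm f_p\le1$ and let $c$ be a median of $Rf$.
Changing the sign of $f$ if necessary, assume $c\ge0$. With $w=Rf-c$ we have
$f-c=\Lambda(w_+)-\Lambda(w_-)$. Apply \eqref{eq:onesided} to $w$ and to $-w$. The
two functions $g$ are bounded by $\abs f\one_{\{w>0\}}$ and
$(c+\abs f)\one_{\{w<0\}}$. Since $c^p\pi(w<0)\le c^p/2\le\norm{Rf}_p^p\le1$, their
norms add up to at most $1+2^{1/q}\le1+\sqrt2$. Finally, $49(1+\sqrt2)<120$.

Two lemmas are needed for \eqref{eq:onesided}. The first turns hitting times into
an $L_q$-bound. The second takes care of the initial distribution.

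\begin{lemma}\label{lem:level}
Let $v,g\in L_p$ be nonnegative with $\pi(v=0)\ge1/2$ and
\[
 (I-P)(v-s)_+\le g\one_{\{v>s\}}\qquad\text{for all }s\ge0 .
\]
Let $L,D\in[0,\infty)$. Assume that $\hit(A)\,\pi(A)^{2/q}\le D$ for all sets
$A=\{v>t\}$ with $0<t<L$ and $\pi(A)>0$. Then
$\norm{\min\{v,L\}}_q\le32D\norm g_p$.
\end{lemma}

\begin{proof}
Fix such a set $A=\{v>t\}$. Put $m=\hit(A)<\infty$ and $u=(v-t/2)_+$, and run the
stationary chain. Let $\sigma$ be the minimum of $m+1$ and the first time $j$ with
$X_j\in A$. The event $F=\{v(X_1)=0\}$ has probability at least $1/2$, and
$X_\sigma\notin A$ has probability less than $1/4$. On $F$ we have $u(X_1)=0$, and
on $A$ we have $u\ge t/2$. Optional stopping gives
\[
 \frac t8\le\E_\pi[\one_Fu(X_\sigma)]
 =\E_\pi\Bigl[\one_F\sum_{j=1}^{\sigma-1}(Pu-u)(X_j)\Bigr]
 \le m\,\pi\bigl((Pu-u)_+\bigr).
\]
As $Pu-u$ has mean zero, the last integral equals
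$\pi((u-Pu)_+)\le\pi(g\one_{\{v>t/2\}})$. Hence
\[
 t\,\pi(v>t)^{2/q}\le8D\,\pi(g\one_{\{v>t/2\}}),\qquad0<t<L .
\]
Let $y=\min\{v,L\}$, so that $y^2=\int_0^L2t\one_{\{v>t\}}\,{\rm d}t$. Minkowski's
inequality in $L_{q/2}$, which applies because $q\ge2$, yields
\[
 \norm y_q^2\le\int_0^L2t\,\pi(v>t)^{2/q}\,{\rm d}t
 \le16D\,\pi(g\min\{2v,L\})\le32D\norm g_p\norm y_q .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $u,\Gamma,\phi\in L_p$ be nonnegative with $\Lambda u+\Gamma\le\phi$, and put
$N(\phi)=\norm\phi_1+B\norm\phi_p$. Then
\[
 \bar\nu(\phi)\le N(\phi),\qquad\nu P^n(u)\le2N(\phi),\qquad
 \bar\nu(u)+\nu(u)+\bar\nu(\Gamma)\le3N(\phi).
\]
\end{lemma}

\begin{proof}
H\"older's inequality gives $\bar\nu(P^j\phi)\le N(P^j\phi)\le N(\phi)$ for all
$j\ge0$. Since $R$ preserves positivity, $u\le R\phi$. Group the series for $R$
into blocks of length $n$ and use $(n/(n+1))^n\le1/2$. This gives
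\[
 \nu P^n(u)\le\sum_{i\ge0}2^{-i}\,\bar\nu(P^{(i+1)n}\phi)\le2N(\phi).
\]
The last claim follows by integrating $\Lambda u+\Gamma\le\phi$ with respect to
$\bar\nu$, because $\bar\nu(\Lambda u)=\bar\nu(u)+\nu(u)-\nu P^n(u)$.
\end{proof}

We now prove \eqref{eq:onesided}. By \eqref{eq:kato}, for $s\ge0$,
\begin{equation}\label{eq:sub}
 n(I-P)(v-s)_+\le\Lambda(v-s)_+\le g\one_{\{v>s\}} .
\end{equation}
Split $v=y+z$, where
\[
 L=\inf\{t\ge0\colon\pi(v>t)\le H^q\},\qquad y=\min\{v,L\},\qquad z=(v-L)_+ .
\]

\emph{The upper part.} Let $\phi=g\one_{\{v>L\}}$. As $\pi(v>L)\le H^q$, we have
$\norm\phi_1\le H\norm g_p$. By \eqref{eq:sub} the function $\Gamma=\phi-\Lambda z$
is nonnegative, and $\abs{\Lambda z}\le\phi+\Gamma$. Lemma~\ref{lem:transfer} gives
\begin{equation}\label{eq:top}
 \E\abs{S_n(\Lambda z)}\le\bar\nu(\phi+\Gamma)\le4(H+B)\norm g_p,\qquad
 0\le\pi(\Lambda z)\le H\norm g_p .
\end{equation}

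\emph{The lower part.} For $0<t<L$ the set $A=\{v>t\}$ has $\pi(A)^{1/q}>H$. By
\eqref{eq:H} this forces $\hit(A)<n$, and then $\hit(A)\pi(A)^{2/q}\le nH^2$.
Lemma~\ref{lem:level}, with $g/n$ in place of $g$, shows
$\norm y_q\le32H^2\norm g_p$. Also $\norm y_q\ge tH$ for $t<L$, so
$L\le32H\norm g_p$. Therefore
\begin{equation}\label{eq:yg}
 \pi(yg)\le32H^2\norm g_p^2,\qquad N(yg)\le32H(H+B)\norm g_p^2 .
\end{equation}

Let $\psi(t)=\min\{t_+,L\}$ and $\Psi(t)=\int_0^t\psi(s)\,{\rm d}s$. Since
$0\le\psi'\le1$, all real $t,t'$ satisfy
\[
 \Psi(t')-\Psi(t)-\psi(t)(t'-t)=\int_t^{t'}(\psi(s)-\psi(t))\,{\rm d}s
 \ge\tfrac12(\psi(t')-\psi(t))^2 .
\]
Take $t=w(x)$, $t'=w(x')$ and integrate with respect to $K(x,{\rm d}x')$. With
$U=\Psi(w)$ and $V(x)=\int(y(x')-y(x))^2K(x,{\rm d}x')$ we get
$(I-P)U+V/2\le y\,(I-P)w$. Since $y^2/2\le U\le yw$, it follows that
\begin{equation}\label{eq:energy}
 \Lambda U+\tfrac n2V\le y\,\Lambda w\le yg .
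\end{equation}
Next, write
\[
 S_n(\Lambda y)=S_n(y)+y(X_1)-y(X_{n+1})+\sum_{j=1}^n\bigl(y(X_{j+1})-Py(X_j)\bigr).
\]
The last sum is a martingale with second moment at most $n\bar\nu(V)$. By
\eqref{eq:energy}, Lemma~\ref{lem:transfer} and \eqref{eq:yg},
\begin{align*}
 \E\,S_n(\Lambda y)^2&\le4\bigl(\bar\nu(y^2)+\nu(y^2)+\nu P^n(y^2)+n\bar\nu(V)\bigr)\\
 &\le40N(yg)\le36^2(H+B)^2\norm g_p^2 .
\end{align*}
Integrating \eqref{eq:energy} with respect to $\pi$ gives
$\pi(\Lambda y)^2=\pi(y)^2\le2\pi(U)\le64H^2\norm g_p^2$. Together with
\eqref{eq:top} this proves \eqref{eq:onesided}, as $4+1+36+8=49$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\eta=e_\nu(n,0)$. We already know that $B\le\eta$. The function
$\pi(A)^{-1/p}\one_A$ shows that
\begin{equation}\label{eq:miss}
 \pi(A)^{1/q}\,\Pb_\nu(X_1,\dots,X_n\notin A)\le\eta .
\end{equation}
For $\nu=\pi$ the error has mean zero, so its absolute mean is twice the mean of
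its negative part, and we gain a factor $2$. Thus $e_\pi(n)\ge a_n^{1/q}/2$. The
rest of (i) follows from Theorem~\ref{thm:upper}, because $\sqrt n\,H(n)$ is
nondecreasing.

Under the assumptions of (ii) we show that every set $A$ with $\pi(A)>0$ satisfies
\begin{equation}\label{eq:goal}
 \pi(A)^{1/q}\sqrt{\min\{\hit(A),n\}/n}\le4\cdot10^8\,\eta .
\end{equation}
Together with $B\le\eta$ this gives (ii).

We start with some reductions. Partition $G$ into $2n$ sets of equal measure. Every
trajectory misses at least $n$ of them, so one of them is missed with probability
at least $1/2$. By \eqref{eq:miss}, $\eta\ge(8n)^{-1/2}$. This settles
\eqref{eq:goal} if $\hit(A)\le1$. The case $\eta>10^{-3}$ is trivial. From now on we
assume $\eta\le10^{-3}$, which implies $n\ge10^5$ and $n\eta\ge1$. Let
$l=\lceil n/4\rceil$ and fix an odd integer $k$ with $\abs{k-(n-2l)}\le1$. Then
$n/3\le k\le n$.

Let $(Z_j)_{j\in\mathbb Z}$ be a stationary chain with kernel $K$. By
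reversibility, given $Z_0$, its past is an independent copy of its future. For
$f\in L_p$ with $\pi(f)=0$ define
\[
 U_j=\frac12\sum_{i=1}^j\bigl(f(Z_{i-1})+f(Z_i)\bigr),\qquad
 h_j(x)=\E[U_j\mid Z_0=x],\qquad\varphi(j)=\E\abs{U_j}.
\]
The sum $U_j$ does not change when $(Z_0,\dots,Z_j)$ is reversed.
Lemma~\ref{lem:stat} bounds $\varphi(k)$ from below. Lemmas~\ref{lem:cross}
and~\ref{lem:compare} bound it from above in terms of $\eta$.

\begin{lemma}\label{lem:stat}
Let $1\le m\le k$, $\hit(A)\ge m+1$, $\pi(A)>0$ and $f=\one_A/\pi(A)-1$. Then
$\varphi(k)\ge\sqrt{mk}/6000$.
\end{lemma}

\begin{proof}
Let $\Phi=\max_{j\le k}\varphi(j)$. We first show $\Phi\le5\varphi(k)$. Define $U'_j$
like $U_j$ from $Z_0,Z_{-1},\dots$. For $j\le k$ the sum $U_j+U'_{k-j}$ has the law
of $U_k$. Conditioning on $(Z_i)_{i\ge0}$ and on $Z_0$, respectively, gives
\[
 \E\abs{U_j+h_{k-j}(Z_0)}\le\varphi(k),\qquad\norm{h_j+h_{k-j}}_1\le\varphi(k).
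\]
Hence $\varphi(j)\le\norm{h_j}_1+2\varphi(k)$. In the same way
$2\norm{h_j}_1\le\varphi(2j)$, and $\varphi(2j)\le\Phi+\varphi(k)$ by subadditivity.
So $\Phi\le\Phi/2+5\varphi(k)/2$, as claimed.

Let $\ell=\lfloor k/m\rfloor\ge k/(2m)$. It remains to prove
$\Phi\ge m\sqrt\ell/768$, and for this we may assume $\Phi<\ell m/16$. We use the
averaged martingale approximation of \cite{WW04} and, as in \cite{LZ88}, add its time
reversal. Put $u=\frac1\ell\sum_{i=0}^{\ell-1}h_{im}$ and $b=h_{\ell m}/\ell$. From
$h_{(i+1)m}=h_m+P^mh_{im}$ we get $h_m+P^mu=u+b$. Thus
\[
 d_i=U_{im}-U_{(i-1)m}+u(Z_{im})-u(Z_{(i-1)m})-b(Z_{(i-1)m}),\qquad1\le i\le\ell,
\]
are identically distributed martingale differences, and
$\E\abs{d_1+\dots+d_\ell}\le4\Phi$.

Reversing $(Z_0,\dots,Z_m)$ turns $d_1$ into a variable $d_1'$ with the same law, and
\[
 d_1+d_1'=2U_m-b(Z_0)-b(Z_m).
\]
With probability at least $1/4$ the points $Z_0,\dots,Z_m$ miss $A$, and then $U_m=-m$.
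By Markov's inequality, $\abs{b(Z_0)+b(Z_m)}\ge m$ has probability at most
$2\Phi/(\ell m)<1/8$. Therefore $\Pb(\abs{d_1+d_1'}>m)\ge1/8$ and
$\Pb(\abs{d_1}>m/2)\ge1/16$. Let $J$ be the number of $i\le\ell$ with $\abs{d_i}>m/2$.
Proposition~\ref{prop:burk} gives $\Pb(J>x)\le24\Phi/(m\sqrt x)$, so
\[
 \frac\ell{16}\le\E J=\int_0^\ell\Pb(J>x)\,{\rm d}x\le\frac{48\,\Phi\sqrt\ell}m .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cross}
Let $u\in L_2$ and $s<t$. If both $\{u\le s\}$ and $\{u\ge t\}$ have measure at least
$(5\eta)^q$, then $n\DF(u)\ge(t-s)^2/8$.
\end{lemma}

\begin{proof}
The set $\{d\bar\nu/d\pi>2\}$ has measure at most $B^q\le\eta^q$. Remove it from
$\{u\le s\}$ and $\{u\ge t\}$. The remaining sets $A_0$ and $A_1$ have measure at least
$(4\eta)^q$. By \eqref{eq:miss}, $X_1,\dots,X_n$ visit both with probability at least
$1/2$.

Let $\psi(x)$ be the probability that the chain started at $x$ enters $A_1$ before
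$A_0$. Then $\psi=0$ on $A_0$, $\psi=1$ on $A_1$, and $\psi=P\psi$ elsewhere. Put
$\kappa=\pi(\one_{A_0}P\psi)$. We recall the proof of the Dirichlet principle. Any
$\chi\in L_2$ which agrees with $\psi$ on $A_0\cup A_1$ satisfies
\[
 \langle\chi,(I-P)\psi\rangle=\langle\chi-1,(I-P)\psi\rangle=\kappa .
\]
So $\kappa=\DF(\psi)$, and the Cauchy--Schwarz inequality gives $\kappa\le\DF(\chi)$.
The choice $\chi=\min\{1,(u-s)_+/(t-s)\}$ shows $\kappa\le\DF(u)/(t-s)^2$.

Consider the event that $X_j\in A_0$ for some $j\le n$ and the next visit to
$A_0\cup A_1$ is in $A_1$. Its probability is at most
$n\bar\nu(\one_{A_0}P\psi)\le2n\kappa\le2n\DF(u)/(t-s)^2$. The same bound holds with
$A_0$ and $A_1$ exchanged. If both sets are visited, one of these two events occurs.
Thus $1/2\le4n\DF(u)/(t-s)^2$.
\end{proof}

\begin{lemma}\label{lem:compare}
If $f=f_0-\pi(f_0)$ with $\norm{f_0}_p\le1$, then $\varphi(k)\le2\cdot10^4\,n\eta$.
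\end{lemma}

\begin{proof}
\emph{Step 1: the densities in the middle of the run.} Let $\rho_j=P^{j-1}\rho_1\in L_2$
be the density of the law of $X_j$, and let
$u=\frac14(\rho_{2l}+2\rho_{2l+1}+\rho_{2l+2})$. With
$\sigma(\lambda)=\frac1n\sum_{j=0}^{n-1}\lambda^j$ we have
\[
 u-1=\tfrac14P^{2l-1}(I+P)^2(\rho_1-1),\qquad\norm{\sigma(P)(\rho_1-1)}_2\le B\le\eta .
\]
For $\abs\lambda<1$,
\[
 n\sigma(\lambda)\ge\frac{1-\abs\lambda^n}{1-\lambda}
 =\frac{1+\lambda}{1+\abs\lambda}\sum_{j=0}^{n-1}\abs\lambda^j
 \ge\frac{1+\lambda}2\,l\abs\lambda^{l-1}.
\]
Hence $\frac14\abs\lambda^{2l-1}(1+\lambda)^2\le2(1+\lambda)\abs\lambda^l\sigma(\lambda)$
on $[-1,1]$. The spectral theorem and $(1-\lambda^2)\lambda^{2l}\le1/l$ give
$\norm{u-1}_2\le4\eta$ and $n\DF(u)\le32\eta^2<1/128$. In particular
$\pi(u\ge3/4)\ge1/2$. By Lemma~\ref{lem:cross}, the set $F=\{u\le1/2\}$ satisfies
$\pi(F)^{1/q}<5\eta$.

\emph{Step 2: the fluctuation around the conditional mean.} For
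$j\in\{2l,2l+1,2l+2\}$ let $W_j=\sum_{i=1}^{n-j}f(Z_i)$, and define functions $D_j$ and
$D$ by
\[
 D_j(Z_0)=\E\bigl[\abs{W_j-\E[W_j\mid Z_0]}\bigm|Z_0\bigr],\qquad
 D(Z_0)=\E\bigl[\abs{U_k-h_k(Z_0)}\bigm|Z_0\bigr].
\]
By the Markov property,
\[
 \pi(\rho_jD_j)=n\,\E\bigl|S_n(f)-\E[S_n(f)\mid X_1,\dots,X_j]\bigr|\le2n\eta .
\]
Since $\abs{k-(n-j)}\le3$ and $\norm f_p\le2$, we have $\E\abs{U_k-W_j}\le8$ and so
$\norm{D-D_j}_1\le16$. At each point outside $F$ one of the three $\rho_j$ exceeds $1/2$.
Hence $\pi(D\one_{F^c})\le3(4n\eta+16)\le60n\eta$. Further, $\norm D_p\le4n$, so
$\pi(D\one_F)\le20n\eta$ by H\"older's inequality. Write $h=h_k$. As $(Z_0,U_k)$ and
$(Z_k,U_k)$ have the same law, we obtain
\begin{equation}\label{eq:disp}
 \E\abs{U_k-h(Z_0)}\le80n\eta,\qquad\E\abs{h(Z_0)-h(Z_k)}\le160n\eta .
\end{equation}

\emph{Step 3: a conductance bound.} We claim that
\begin{equation}\label{eq:cond}
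 \Pb(Z_0\in C,\,Z_k\notin C)\ge\pi(C)/100\qquad\text{if }(10\eta)^q\le\pi(C)\le1/2 .
\end{equation}
Suppose that this fails for $C$. Let $\chi$ be the image of $\one_C$ under the spectral
projection of $P$ for $[1-1/k,1]$. Since $k$ is odd,
$\min\{1,k(1-\lambda)\}\le2(1-\lambda^k)$ on $[-1,1]$. Therefore
\[
 k\DF(\chi)+\norm{\one_C-\chi}_2^2\le2\langle\one_C,(I-P^k)\one_C\rangle<\pi(C)/50 .
\]
By Chebyshev's inequality, both $\{\chi\le1/4\}$ and $\{\chi\ge3/4\}$ have measure at least
$\pi(C)/2\ge(5\eta)^q$. But $n\DF(\chi)\le3k\DF(\chi)<3/100<1/32$, which contradicts
Lemma~\ref{lem:cross}.

\emph{Step 4: the conditional mean.} We use the co-area argument from the proof of
Cheeger's inequality. Let $c$ be a median of $h$, let $v$ be $(h-c)_+$ or $(h-c)_-$, and
let $L=\inf\{t\ge0\colon\pi(v>t)\le(10\eta)^q\}$. By \eqref{eq:cond} and H\"older's
inequality,
\[
 \pi(v)=\int_0^L\pi(v>t)\,{\rm d}t+\pi((v-L)_+)
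 \le50\,\E\abs{v(Z_0)-v(Z_k)}+10\eta\norm v_p .
\]
Add the two inequalities, and use \eqref{eq:disp} and $\norm{h-c}_p\le3\norm h_p\le6n$.
This gives $\norm{h-c}_1\le8120\,n\eta$. As $\pi(h)=0$, we have
$\norm h_1\le2\norm{h-c}_1$. Finally, $\varphi(k)\le\norm h_1+80n\eta$ by \eqref{eq:disp}.
\end{proof}

We now prove \eqref{eq:goal} for $\hit(A)\ge2$. Let $m=\min\{\hit(A)-1,k\}$, so that
$m\ge\min\{\hit(A),n\}/3$. For $f_0=\pi(A)^{-1/p}\one_A$, Lemmas~\ref{lem:stat}
and~\ref{lem:compare} give
\[
 \pi(A)^{1/q}\sqrt{mk}\le6000\cdot2\cdot10^4\,n\eta .
\]
Since $k\ge n/3$, this implies \eqref{eq:goal}. \qed

\subsection{Proof of Corollary~\ref{cor:gap}}

Let $\kappa=\sup_mma_m$. We show $\tau\le32\kappa$; for finite chains compare
\cite{He23}. The lower bound in \eqref{eq:tau} then follows from
Theorem~\ref{thm:lower}(i) and $2\sqrt{32}<12$. Assume $\kappa<\infty$ and let $u\in L_2$
have median $c$. By \eqref{eq:kato}, Lemma~\ref{lem:level} with exponent $2$ applies to
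$v=(u-c)_\pm$, $g=\abs{(I-P)u}\one_{\{v>0\}}$, $D=\kappa$ and every $L$. Letting
$L\to\infty$ and adding the squares, we get
\[
 \norm{u-\pi(u)}_2\le\norm{u-c}_2\le32\kappa\norm{(I-P)u}_2 .
\]

For the upper bounds let $\tau<\infty$. On the centered $L_2$-functions, $I-P$ is injective
with closed range. The range is dense, because a contraction and its adjoint have the same
fixed vectors. So a centered $f$ equals $(I-P)u$ with $\norm u_2\le\tau\norm f_2$, and as in
\cite{Ch23},
\[
 \E_\pi S_{n,0}(f)^2\le\frac2{n^2}\sum_{j=1}^n\langle f,(I-P^j)u\rangle
 \le\frac{4\tau}n\norm f_2^2 .
\]
The map $f\mapsto S_{n,0}(f)-\pi(f)$ has norm at most $2$ from $L_1(\pi)$ to $L_1(\Pb_\pi)$.
By the Riesz--Thorin theorem its norm from $L_p(\pi)$ to $L_p(\Pb_\pi)$ is at most
$2(\tau/n)^{1/q}$. This completes \eqref{eq:tau}, and Theorem~\ref{thm:lower}(i) gives
$H(n)\le4(\tau/n)^{1/q}$. Under the burn-in condition, the density $\rho$ of $\nu P^{n_0}$
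satisfies
\[
 \norm{\rho-1}_q\le\norm{\rho-1}_\infty^{1-2/q}\norm{\rho-1}_2^{2/q}
 \le\norm{\tfrac{d\nu}{d\pi}-1}_\infty(1-\gap(P))^{2n_0/q}\le1 .
\]
By H\"older's inequality,
$B(n,n_0)\le e_\nu(n,n_0)\le2\norm\rho_q(\tau/n)^{1/q}\le4(\tau/n)^{1/q}$. \qed

\subsection{Proof of Corollary~\ref{cor:ex}}

Both chains are reversible with atomless $\pi$, so $e_\pi(n)\asymp H(n)$.

(a) The stationary chain misses $G_1$ for $m$ steps with probability
$\frac12(1-\gamma/2)^{m-1}$, so $\hit(G_1)\ge1/\gamma$. The union bound gives
$a_n\ge3/(4n)$. This proves the lower bound. For any set $A$ and $j\ge1$, the covariance of
$\one_A(X_1)$ and $\one_A(X_{j+1})$ is $(1-\gamma)^j(\pi(A\cap G_1)-\pi(A\cap G_2))^2$. If
$\hit(A)\ge m$, then
\[
 \frac{\pi(A)^2}4\le{\rm Var}_\pi\,S_{m,0}(\one_A)\le\frac{\pi(A)}m+\frac{2\pi(A)^2}{m\gamma}.
\]
Thus $a_m\le8/m$ for $m\ge16/\gamma$. Together with $a_m\le1$ this proves the upper bound.

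(b) It suffices to show $a_m\asymp m^{-\alpha/(\alpha+2)}$. Below, $C$ denotes constants
that depend only on $\pi$. The density varies by a bounded factor on unit balls, so
\[
 \DF(u)\asymp\int\!\int_{\abs{x'-x}\le1}(u(x')-u(x))^2\,{\rm d}x'\,{\rm d}\pi(x).
\]

For $r\ge2$ let $A=\{\abs x>2r\}$ and $\phi(x)=\min\{1,(2-\abs x/r)_+\}$. Then
$\pi(A)\asymp r^{-\alpha}$ and $\DF(\phi)\le Cr^{-\alpha-2}$. The operator
$Q=\one_{A^c}P\one_{A^c}$ is a self-adjoint contraction, and $1-\lambda^j\le j(1-\lambda)$ on
$[-1,1]$. Hence
\[
 \Pb_\pi(X_1,\dots,X_m\notin A)\ge\langle\phi,Q^{m-1}\phi\rangle\ge\norm\phi_2^2-m\DF(\phi).
\]
This exceeds $1/4$ if $r$ is a large multiple of $m^{1/(\alpha+2)}$, which gives the lower
bound on $a_m$.

For the upper bound let $\omega(x)=(1+\abs x^2)^{-1}$. We need a version of the
Hardy--Poincar\'e inequality, cf.\ \cite{BBDGV07}: for bounded $u$ there is $c\in\R$ with
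\begin{equation}\label{eq:hardy}
 \pi\bigl(\omega\,(u-c)^2\bigr)\le C\DF(u).
\end{equation}
To see this, let $\tilde u$ be the convolution of $u$ with a fixed smooth probability density
supported in the unit ball. By the Cauchy--Schwarz inequality,
$\pi((u-\tilde u)^2+\abs{\nabla\tilde u}^2)\le C\DF(u)$. Let $\varrho=\omega^{(d+\alpha)/2}$.
The function
\[
 {\rm div}(x\,\omega\varrho)=\bigl(d-(d+\alpha+2)\abs x^2\omega\bigr)\omega\varrho
\]
is at most $-2\omega\varrho$ outside some ball $W$. Let $c$ be the Lebesgue mean of $\tilde u$
over $W$ and $g=\tilde u-c$. Integration by parts and $\abs x\omega\le\omega^{1/2}$ give
\[
 2\int g^2\omega\varrho\,{\rm d}x\le C\int_Wg^2\,{\rm d}x+\int g^2\omega\varrho\,{\rm d}x
 +\int\abs{\nabla g}^2\varrho\,{\rm d}x .
\]
Now \eqref{eq:hardy} follows from the Poincar\'e inequality on $W$.

Let $\hit(A)\ge m$. Let $T\ge0$ be the number of transitions until the chain enters $A$, and let
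$u(x)$ be the expectation of $(m/(m+1))^T$ for the chain started at $x$. Then $u=1$ on $A$ and
$u+m(I-P)u=0$ outside $A$. So $\langle u-1,u+m(I-P)u\rangle=0$, that is,
$m\DF(u)=\pi(u(1-u))\le1/4$.

Since $\Pb_\pi(T\ge m)\ge1/4$, we have $\pi(u)\le7/8$. Thus $F=\{u\le15/16\}$ has measure at
least $1/15$, and $\pi(\omega\one_F)\ge1/C$. For any $c$ we have $\abs{u-c}\ge1/32$ on all of $A$
or on all of $F$. By \eqref{eq:hardy}, $\min\{\pi(\omega\one_A),\pi(\omega\one_F)\}\le C/m$. As
$\pi(\omega\one_A)\le1$, this implies $\pi(\omega\one_A)\le C/m$. Hence
$\pi(A)\le C(r^{-\alpha}+r^2/m)$ for $r\ge1$, and we take $r=m^{1/(\alpha+2)}$. \qed

\appendix
\section{Burkholder's weak type inequality}

Lemma~\ref{lem:stat} uses the following result, see \cite[Theorem~3.1]{Bu73}.

\begin{prop}\label{prop:burk}
Let $d_1,\dots,d_\ell$ be real martingale differences. Then, for all $\lambda>0$,
\[
 \lambda\,\Pb\bigl((d_1^2+\dots+d_\ell^2)^{1/2}>\lambda\bigr)\le3\,\E\abs{d_1+\dots+d_\ell}.
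\]
\end{prop}

\end{document}
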